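# Controlling Elections with Few Votes by Adding or Deleting Candidates: A Sensitivity Dichotomy for Scoring Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** In constructive candidate control, a chair adds or deletes at most $\ell$ candidates to make a special candidate the unique winner. With a constant number of votes, these problems are known to be NP-hard for Borda and polynomial-time solvable for $t$-approval and $t$-veto. We locate the border for all polynomial-time computable scoring rules, pure or not. Let $\sigma_n(m)$ be the largest number of adjacent swaps that each unseat the unique winner of an election with $n$ votes and $m$ candidates. If $\sigma_n(m)=m^{o(1)}$ for every $n$, then both control problems can be solved in subexponential time for every fixed number of votes. Otherwise, for some fixed number of votes, neither can, provided that SAT needs circuits of size $2^{N^{\Omega(1)}}$ at all large input lengths $N$. Both problems are NP-complete for a fixed number of votes whenever elections with constantly many votes and $m^{\Omega(1)}$ such swaps can be constructed efficiently. We evaluate the criterion for all convex scoring rules and for three top-truncated variants of Borda.

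## 1 Introduction

The organizer of an election can often change its result by deciding who runs. Bartholdi et al. [1] proposed studying how hard it is to find such a change; see [5] for a survey. We consider constructive control by adding candidates (CCAC) and by deleting candidates (CCDC).

Many elections have few voters and many candidates, as when a panel ranks applicants. Chen et al. [2] studied candidate control in this setting. For every fixed number of votes, it is polynomial-time solvable under $t$-approval and $t$-veto with constant $t$. Under Borda, they proved CCAC and CCDC NP-hard with a constant number of votes. For an unbounded number of votes, hardness of CCAC was shown earlier by Elkind et al. [3].

Zhou, Wang, and Guo [11] examined Borda control with respect to three parameters: the number $m$ of candidates, the number $n$ of votes, and the budget $\ell$. They proved W[2]-hardness for $\ell$, and determined the effect of short, top-truncated ballots (see also [9]). They asked whether control under scoring rules admits a parameterized dichotomy, suggesting $\ell$ as the parameter. We pursue this question for the parameter $n$: which scoring rules stay hard when the number of votes is constant?

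The classical dichotomies of [6,7] concern control by adding or deleting votes. They assume purity, meaning that each scoring vector arises from the previous one by inserting an entry. Candidate control changes the scoring vector in use, so one might expect it to need at least this assumption. Our results need no relation between vectors of different lengths.

**Our results:** The border is determined by the *sensitivity* of the rule, which counts the adjacent swaps that unseat a unique winner.

- If the sensitivity with $n$ votes is at most $s$, then CCAC and CCDC can be solved in time $m^{O(n^2(s+1)^2)}$ (Theorem 1).
- Any single $n$-vote election of polynomial sensitivity can be turned into a reduction from 3-Dimensional Matching that uses $O(n^2)$ votes (Theorem 2).

Together these give a dichotomy under a circuit hypothesis (H), stated in Section 2 (Theorem 3). The number of distinct scores is not the criterion: the Dowdall rule $\langle 1,\frac12,\dots,\frac1m\rangle$ has as many as Borda, yet is easy. Table 1 gives an overview. All results are for the unique-winner model.

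**Table 1.** CCAC and CCDC with a fixed number $n$ of votes. The cases of Borda, $t$-approval, and $t$-veto are due to [2].

| Scoring rule | Complexity | Result |
|---|---|---|
| insensitive | subexponential for every $n$ | Thm. 3 |
| sensitive | not subexponential for some $n$, under (H) | Thm. 3 |
| effectively sensitive | NP-complete for some $n$ | Thm. 3 |
| boundedly many distinct scores; Dowdall | P for every $n$ | Thm. 4 |
| top-$t$ Borda, $t=m^{o(1)}$ | subexponential for every $n$ | Thm. 4 |
| top-$t$ Borda, $t=m^{\Omega(1)}$ | NP-complete for some $n$ | Thm. 4 |
| convex | explicit criterion for sensitivity | Thm. 5 |

## 2 Preliminaries

An election consists of a set of candidates and a list of votes, each a linear order of the candidates. Position $1$ is the top of a vote.

### 2.1 Scoring Rules

A *scoring rule* assigns to each $m$ a rational vector $\alpha=\langle\alpha_1,\dots,\alpha_m\rangle$ with $\alpha_1\ge\dots\ge\alpha_m$. We always assume that this vector can be computed in time polynomial in $m$. A candidate receives $\alpha_y$ points from each vote ranking it at position $y$. A candidate with strictly more points than every other is the *unique winner*. The *drop* at position $y$ is $\alpha_y-\alpha_{y+1}$.

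A candidate $g\ne p$ *blocks* $p$ if the positions of $g$ can be matched one-to-one with those of $p$, possibly across different votes, so that each position of $g$ is at least as high as its mate. Then $p$ is not the unique winner under any scoring vector.

To *relocate* some candidates of a vote means to put them at prescribed positions and fill the other positions with the remaining candidates in their old order. If no relocated candidate moves down, then no remaining candidate moves up. If the old and new positions of the relocated candidates lie in an interval, then nothing outside that interval changes.

### 2.2 Sensitivity

Consider an election with a unique winner. A swap of two adjacent candidates in one vote is *decisive* if, after the swap, the former winner is no longer the unique winner. At most $n$ decisive swaps involve the winner. Every other decisive swap lifts some candidate to at least the winner's score.

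Let $\sigma_n(m)$ be the maximum number of decisive swaps over all elections with $n$ votes, $m$ candidates, and a unique winner. It is $0$ if there is no such election.

A rule is *sensitive* if there are $n$ and $\varepsilon>0$ such that $\sigma_n(m)\ge m^\varepsilon$ for infinitely many $m$. Otherwise it is *insensitive*. It is *effectively sensitive* if, for some $n$ and $\varepsilon>0$, an election witnessing $\sigma_n(m)\ge m^\varepsilon$ can be computed in time polynomial in $m$ for all large $m$.

**Example 1:** Take Borda with the votes $c_2>c_1>c_3>c_4>c_5$ and $c_5>c_4>c_3>c_2>c_1$. The winner $c_2$ has $5$ points, and $c_3,c_4,c_5$ have $4$ each. Lifting any of these three by one position in the first vote is decisive.

### 2.3 Problem Definitions

Fix a scoring rule. The election on a subset of the candidates uses the restricted votes and the scoring vector for the size of that subset.

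> **Constructive Control by Adding Candidates (CCAC)**
> **Input:** Disjoint candidate sets $C$ and $C^*$, a candidate $p\in C$, votes over $C\cup C^*$, and an integer $\ell$.
> **Question:** Is there $S\subseteq C^*$ with $|S|\le\ell$ such that $p$ is the unique winner on $C\cup S$?

> **Constructive Control by Deleting Candidates (CCDC)**
> **Input:** A candidate set $C$, a candidate $p\in C$, votes over $C$, and an integer $\ell$.
> **Question:** Is there $S\subseteq C\setminus\{p\}$ with $|S|\le\ell$ such that $p$ is the unique winner on $C\setminus S$?

Both problems are in NP.

### 2.4 Complexity Notions

A control problem with a fixed number of votes is *subexponential* if, for every $\delta>0$, it can be solved in time $O(2^{m^\delta})$, where $m$ counts all input candidates. A rule may be sensitive only on a very sparse set of values of $m$. To cover such rules we use the following hypothesis.

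> **(H)** There is $\delta>0$ such that, for all large $N$, SAT on inputs of length $N$ has no circuit of size $2^{N^\delta}$.

We reduce from the NP-complete problem 3-Dimensional Matching (3DM) [8]. Given $M\subseteq\{1,\dots,q\}^3$, it asks for a *perfect matching*: $q$ triples of $M$, no two of which agree in any coordinate. We may assume $|M|>q$.

## 3 Complexity for Rules of Low Sensitivity

We first show that low sensitivity gives short certificates of victory. This is an analogue of Nisan's theorem that sensitivity equals certificate complexity for monotone Boolean functions [10]. The added difficulty is that lifting one candidate displaces others.

Let $F$ be a set of candidates and $c\notin F$. The *$F$-ceiling* of $c$ is $\sum_v\alpha_{y_v+1}$, where $y_v$ is the position of the nearest member of $F$ above $c$ in vote $v$, or $0$ if there is none. The score of $c$ is at most its $F$-ceiling.

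**Lemma 1.** *Let $E$ have $n$ votes, $m$ candidates, and a unique winner $p$ with score $T$. If $\sigma_n(m)\le s$, then there is a set $\Phi\ni p$ of at most $2n(s+1)^2$ candidates such that every candidate outside $\Phi$ has $\Phi$-ceiling less than $T$.*

*Proof.* Start with $F=\{p\}$ and modify the election as follows. While some $c\notin F$ has $F$-ceiling at least $T$, lift $c$ by adjacent swaps, never passing a member of $F$. Stop just before its score would reach $T$, and add $c$ to $F$.

Members of $F$ never move again, and all candidates other than the one being lifted can only move down. So $p$ remains the unique winner with score $T$. For each $c\in F\setminus\{p\}$, the omitted swap stays decisive. Hence the process ends with $|F|\le s+1$. Let $E'$ be the final election. Each candidate outside $F$ has moved down by at most $s$ positions in each vote.

Let $\Phi$ contain $F$. In addition, whenever a member of $F$ has position $y$ in vote $v$ of $E'$, put into $\Phi$ the candidates at positions $\max(1,y-s),\dots,y$ of vote $v$ in $E$. Then $|\Phi|\le(s+1)+n(s+1)^2$.

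Let $c\notin\Phi$, and let $y$ be the position of the nearest member of $F$ above $c$ in vote $v$ of $E'$, if one exists. In $E$, the position of $c$ in $v$ exceeds $y-s$. Since $c\notin\Phi$, it exceeds $y$. Position $y$ of this vote holds a member of $\Phi$. So the $\Phi$-ceiling of $c$ in $E$ is at most its $F$-ceiling in $E'$, which is less than $T$. ∎

**Theorem 1.** *Given $s\ge\max_{m'\le m}\sigma_n(m')$, CCAC and CCDC with $n$ votes and $m\ge2$ candidates can be solved in time $m^{O(n^2(s+1)^2)}$.*

*Proof.* Enumerate the following data:

- a final number $m'$ of candidates permitted by the budget;
- a set $\Phi\ni p$ of at most $2n(s+1)^2$ candidates that take part in the final election;
- the final positions of $\Phi$ in each vote, consistent with the order of that vote.

These data determine the scores of the members of $\Phi$, including the score $T$ of $p$. They also determine the $\Phi$-ceiling that any other candidate would have if it took part. Discard the choice if a member of $\Phi\setminus\{p\}$ has score at least $T$. Call a candidate outside $\Phi$ *allowed* if its ceiling is less than $T$.

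The set $\Phi$ cuts each vote into $|\Phi|+1$ segments, and the data prescribe how many candidates must remain in each. We seek a set of allowed candidates with exactly these counts. For CCAC it must contain $C\setminus\Phi$. Dynamic programming over the candidates decides this, using at most $(m+1)^{n(|\Phi|+1)}$ count vectors as states.

Any set found, together with $\Phi$, makes $p$ the unique winner. Conversely, Lemma 1 applied to the final election of a solution shows that some choice succeeds. ∎

## 4 Complexity for Sensitive Rules

Fix $n$. Let $E$ be an election with $n$ votes, $m$ candidates, scoring vector $\alpha$, and a unique winner with score $T$. We extract an ordered structure from its decisive swaps, and then build the reduction from copies of $E$.

A *chain* is a sequence of candidates $c_1,\dots,c_N$ with two properties.

1. Every vote ranks them in this order (a *forward* vote) or in the reverse order (a *backward* vote).
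2. Each $c_j$ has score less than $T$. In one fixed forward vote, lifting any $c_j$ by one position gives it at least $T$ points in total.

**Lemma 2.** *If $E$ has $s\ge n$ decisive swaps, then a chain of length at least $(s/n-1)^{1/2^{n-1}}$ can be found in polynomial time.*

*Proof.* Some vote contains at least $s/n-1$ decisive swaps that do not involve the winner. List the lifted candidates in the order of that vote. Every sequence of $r$ distinct numbers has a monotone subsequence of length at least $\sqrt r$ [4], and dynamic programming finds one. Apply this to the positions in each of the other $n-1$ votes. ∎

Let $f(j)$ and $h(j)$ be the points that $c_j$ receives from the forward and the backward votes, respectively. Then $f$ is nonincreasing and $h$ is nondecreasing. Property 2 gives
$$f(j)+h(j)<T\le f(j-1)+h(j).\tag{1}$$
In particular, $f$ is strictly decreasing. For $1<i<j<N$, inequality (1) also gives
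$$f(i)-f(j)\le h(j+1)-h(i),\qquad h(j)-h(i)\le f(i-1)-f(j).\tag{2}$$

Let $R=[i,j]$ be a range of chain indices. Its *hull* $H_v(R)$ is the interval of positions between $c_i$ and $c_j$ in vote $v$, inclusive. Disjoint ranges have disjoint hulls. Its *excess* is $e(R)=f(i)+h(j)-T$. A candidate placed at the top of every hull of $R$ would have score $T+e(R)$.

The next lemma finds two steep places of $\alpha$ above a comparatively flat one. Put $J=\lceil\log_{3/2}(nm^2)\rceil$ and $D=4J+4n+3$.

**Lemma 3.** *Let $L\ge1$ and let $Q$ be a range of $2L(2D+1)$ chain indices. In polynomial time one can find*

- *a number $\lambda>0$ and a vote $v^*$,*
- *positions $u,w,x\in H_{v^*}(Q)$ with $w\ge u+2L$ and $x\ge w+2L$, and*
- *for every vote $v$, a position $x_v$ with $x_v-L,\,x_v\in H_v(Q)$,*

*such that for all $0\le i\le L$,*
$$\alpha_u-\alpha_{u+i}\ge\lambda i,\quad \alpha_w-\alpha_{w+i}\ge\lambda i,\quad \alpha_{x-i}-\alpha_x\le\tfrac32\lambda i,\quad \alpha_{x_v-i}-\alpha_{x_v}\le\tfrac32\lambda i.$$

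*Proof.* Cut $Q$ into *zones* of $2L$ indices, numbered $-D,\dots,D$ along the chain. Partition $H_v(Q)$ into intervals $I_v(z)$, each starting at the highest chain candidate of zone $z$. Each interval has at least $2L$ positions. From now on we use only zones with $|z|<D$. Define
$$\psi(y)=\min_{1\le i\le L}\frac{\alpha_y-\alpha_{y+i}}{i},\qquad \varphi_v(z)=\max_{y\in I_v(z)}\psi(y).$$
The following claim is a discrete form of Riesz's rising sun argument.

**Claim.** If $\varphi_v(z)\le\beta$, then there is $y$ with $y-L,\,y\in I_v(z)$ and $\alpha_{y-i}-\alpha_y\le\beta i$ for $0\le i\le L$.

**Proof of claim.** Let $y$ be the last position of $I_v(z)$ that maximizes $\alpha_y+\beta y$. Since $\psi(y)\le\beta$, some $y+i$ with $1\le i\le L$ has at least the same value, so it lies outside $I_v(z)$. Thus $y$ is among the last $L$ positions of $I_v(z)$, and $y-L\in I_v(z)$. Maximality gives the inequalities, which proves the claim.

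Let
$$\lambda_0=\max_v\min\{\varphi_v(-1),\varphi_v(1)\}.$$
In the fixed vote of property 2, every zone contains a positive drop, so $\lambda_0>0$. Every vote has a zone with $\varphi_v\le\lambda_0$. The claim therefore supplies the positions $x_v$ for any $\lambda\ge\lambda_0$.

It suffices to find $\lambda\ge\lambda_0$, a vote, and three pairwise nonadjacent zones whose $\varphi$-values in that vote, from top to bottom, are at least $\lambda$, at least $\lambda$, and at most $\frac32\lambda$. The first two zones supply $u$ and $w$, and the claim supplies $x$ in the third. We can try all votes and triples of zones, taking $\lambda$ to be the smaller of the first two values.

Suppose that no choice works. Then the following holds for all $v$ and all $\lambda\ge\lambda_0$.

> $(*)$ If two nonadjacent zones have $\varphi_v\ge\lambda$, then every zone lying at least two zones below both of them in $v$ has $\varphi_v>\frac32\lambda$.

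Let $v$ attain $\lambda_0$. Assume that $v$ is forward; the other case is symmetric, using the second inequality of (2). By $(*)$ and induction, $\varphi_v(z)\ge(3/2)^j\lambda_0$ whenever $1\le j\le J$ and $z\ge4j-1$.

Take any $z\in\{4J,4J+4,\dots,4J+4n\}$, and let $i,j$ be the first indices of zones $z$ and $z+1$. The interval $I_v(z)$ contains a drop of at least $nm^2\lambda_0$. By (2),
$$h(j+1)-h(i)\ge f(i)-f(j)\ge nm^2\lambda_0 .$$
So some backward vote $v'$ has a drop of at least $m\lambda_0$ at a position $y\in I_{v'}(z)\cup I_{v'}(z+1)$. There $\psi(y)\ge m\lambda_0/L\ge\lambda_0$.

Two of the $n+1$ values of $z$ give the same $v'$. Hence $v'$ has two nonadjacent zones with numbers at least $4$ and $\varphi_{v'}\ge\lambda_0$. As $v'$ is backward, $(*)$ shows that $\varphi_{v'}(-1)$ and $\varphi_{v'}(1)$ both exceed $\lambda_0$. This contradicts the definition of $\lambda_0$. ∎

The reduction uses two types of rivals of $p$. *Guards* block $p$ unless the chair spends the entire budget on candidates representing triples. This works under every scoring vector, so it does not matter what the rule does for sizes other than $m$. *Tests* then catch up with $p$ unless the participating triples form a perfect matching.

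**Theorem 2.** *For every scoring rule and every $n$, there are a constant $b$ and a polynomial-time algorithm with the following property. Its input is a 3DM instance $M$ and an election $E$ with $n$ votes, $m\ge2$ candidates, and at least $(b|M|^2\log m)^{2^{n-1}}$ decisive swaps. It outputs instances of CCAC and CCDC that are both equivalent to $M$. Each has $84n(10n+1)$ votes and at most $m+|M|$ candidates.*

*Proof.* Let $\pi_1(\mu),\pi_2(\mu),\pi_3(\mu)$ be the coordinates of a triple $\mu$, and put $\pi_{a+3}=q+1-\pi_a$ for $a\le3$. A set $S\subseteq M$ of size $q$ is a perfect matching if and only if
$$|\{\mu\in S:\pi_a(\mu)\le j\}|\ge j\qquad\text{for all }a\le6,\ j\le q.\tag{3}$$
Indeed, the inequalities for $(a,j)$ and $(a+3,q-j)$ together force equality.

**Blocks and special candidates.** Put $\gamma=|M|-q+1$ and $L=\gamma+q$. For large enough $b$, Lemma 2 gives a chain that can be cut into $48qn+1$ consecutive *blocks* of $2L(2D+3)$ indices each. Let $B^*$ be a block of minimum excess, and let $o_v$ be the top position of $H_v(B^*)$.

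Remove $2L$ indices from each end of $B^*$ to obtain $Q=[i_0,j_0]$, and apply Lemma 3 to $Q$. Let $\eta=e([i_0-1,j_0+1])$. By (1),
$$0<f(i_0)-f(j_0)\le\eta,\qquad h(j_0)-h(i_0)\le\eta,\qquad f(j_0)+h(i_0)\ge T-\eta.\tag{4}$$
So rearranging candidates inside the hulls of $Q$ changes any score in $E$ by at most $2\eta$.

Choose distinct chain candidates of $Q$ as the special candidate $p$, the *guards* $g_1,\dots,g_\gamma$, and the *seats* $s_1,\dots,s_q$. Seats are placeholders for triples. The positions of a seat in $E$ are its *home*. The winner of $E$ has no special role.

**The template.** We build an election on the $m$ candidates of $E$. Put $k=60n+6$. There are $7k$ *layers*, each consisting of two modified copies of $E$. This gives $14kn=84n(10n+1)$ votes. Each vote is assigned a kind.

- There are six *work layers*, numbered $1,\dots,6$. All their votes have kind *work*.
- There are $6k$ *boost layers*, grouped in pairs. Votes have kind *boost-1* in the first layer of a pair and *boost-2* in the second.
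- There are $60n$ *lock layers*, grouped both in triples and in pairs. The copies of $v^*$ have kinds *lock-1*, *lock-2*, *lock-3* in the three layers of a triple. The other votes have kinds boost-1 and boost-2 in the two layers of a pair.

Corresponding votes of grouped layers form *boost pairs* and *lock triples*. There are $12n$ work votes and $40n$ lock triples. Table 2 prescribes positions in a copy of vote $v$.

**Table 2.** Prescribed positions. "From $y$" means the positions $y,\dots,y+q-1$.

| Kind | $p$ | $g_i$ | Seats for CCDC | Seats for CCAC |
|---|---|---|---|---|
| work | $x_v$ | $x_v-i$ | see Step 3 | see Step 3 |
| boost-1 | $o_v$ | $o_v+L+i-1$ | home | home |
| boost-2 | $o_v+L$ | $o_v+i-1$ | from $o_v+\gamma$ | home |
| lock-1 | $u$ | $w+i$ | from $w+\gamma+1$ | from $u+\gamma$ |
| lock-2 | $w$ | $x+1-i$ | from $u+\gamma$ | from $w+\gamma+1$ |
| lock-3 | $x$ | $u+i-1$ | from $u+\gamma$ | from $u+\gamma$ |

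The positions prescribed for a vote are distinct. In work and lock votes, those listed lie in $H_v(Q)$. In boost votes, all except the homes lie in $H_v(B^*)$ above $H_v(Q)$.

The table fixes the total score of $p$; write it as $14kT'$. By (4), $p$ gets at least $T-\eta$ from each of the $2k$ copies in work and lock layers. It gets at least $T+\eta$ from each of the $12k$ copies in boost layers. No copy gives it more than $T+e(B^*)$. Therefore
$$14kT'\ge14kT+10k\eta,\qquad T<T'\le T+e(B^*).\tag{5}$$

We now construct the votes in five steps.

*Step 1: tuning.* Let $B\ne B^*$ be a block. Lift its first chain candidate one position at a time towards the tops of the hulls of $B$. Its score starts below $T'$ and would end at $T+e(B)\ge T'$. To *tune* $B$ is to stop just before the score reaches $T'$. Let $v(B)$ be the vote in which the next lift would occur. Tuning and this next lift affect only the hulls of $B$.

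At least $24qn$ blocks lie on one side of $B^*$ in the chain. Among them choose $24q$ with the same vote $v(B)=v^\circ$, and list them from top to bottom in $v^\circ$. Cut the list into twelve consecutive groups $\Gamma_1,\Gamma'_1,\dots,\Gamma_6,\Gamma'_6$ of $2q$ blocks each.

Tune the even-numbered blocks of each group, and call the resulting election $E'$. The tuned candidate of block $2j$ in $\Gamma_a$ is the *test* $\tau_{a,j}$. The one in $\Gamma'_a$ is its *twin* $\tau'_{a,j}$. Let $r_{a,j}$ and $r'_{a,j}$ be the first chain candidates of block $2j-1$ in these two groups.

*Step 2: layers.* Start each layer with two copies of $E'$. In the first copy, exchange every test with its twin in all votes except $v^\circ$. In the second copy, exchange them in $v^\circ$ only.

A test and its twin now receive the same score from a layer, and it is less than $2T'$. To *raise* a test in a layer is to lift it by one position in both copies of $v^\circ$. A raised test receives at least $2T'$ from that layer.

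*Step 3: seats.* In work layer $a$, for each $j$, exchange $s_j$ with $r_{a,j}$ in all votes of the first copy. Exchange it with $r'_{a,j}$ in all votes of the second copy.

*Step 4: relocation.* Relocate $p$, the guards, and (outside work layers) the seats according to Table 2. This affects only the hulls of $B^*$.

*Step 5: calibration.* A test has less than $14kT'$ points if it is never raised, and at least $14kT'$ if it is raised in all $7k$ layers. Each raise of a given test adds the same amount. Let $\theta<7k$ be the largest number of raises that keeps $\tau_{a,j}$ below $14kT'$. Raise it in $\theta$ layers other than work layer $a$.

The template has the following properties.

- **(A)** All tests and twins have fewer points than $p$. If $\tau_{a,j}$ is also raised in work layer $a$, it has at least as many points as $p$.
- **(B)** In every vote, all seats lie on the same side of $p$. The same holds for $\tau_{a,j}$, except in the two copies of $v^\circ$ in work layer $a$. There, exactly $s_1,\dots,s_j$ lie above it.
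- **(C)** The votes of a boost pair or lock triple have the same set of candidates above the hull of $B^*$. Inside that hull, they have the same non-relocated candidates in the same order.

For (B), the twelve groups and $B^*$ span pairwise disjoint intervals in every vote. Steps 2 and 3 put $\tau_{a,j}$ in the same group as the seats only in the two stated votes. For (C), corresponding votes outside work layers are identical before Step 4, and Step 5 acts inside the hulls of other blocks.

**The control instances.** In work layer $a$, replace each seat $s_j$ by the triples $\mu\in M$ with $\pi_a(\mu)=j$, in any order. In all other layers do the same using $\pi_1$. For CCAC, let $C^*=M$, let $C$ contain the remaining candidates, and set $\ell=q$. For CCDC, let $C$ contain all candidates and set $\ell=|M|-q$.

"$\Longrightarrow$": Let $S$ be a perfect matching. Add $S$ in CCAC, or delete $M\setminus S$ in CCDC. In every layer, each seat is now filled by exactly one triple. So the election has $m$ candidates, placed as in the template. By (A), $p$ beats all tests and twins. Three types of rivals remain.

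(1) *Guards.* By Lemma 3, $g_i$ gains at most $\frac32\lambda i$ on $p$ in a work vote. It gains nothing in a boost pair. In a lock triple, its gain is
$$(\alpha_{u+i-1}-\alpha_u)+(\alpha_{w+i}-\alpha_w)+(\alpha_{x+1-i}-\alpha_x)\le-\lambda(i-1)-\lambda i+\tfrac32\lambda(i-1)<-\tfrac12\lambda i.$$
Its total gain is less than $18n\lambda i-20n\lambda i<0$.

(2) *Triples.* In a copy within a work layer, a triple gets less than $T$ points and $p$ gets at least $T-\eta$. In a lock vote, a triple gains at most $2\eta$ on $p$ by (4). In a boost pair, $p$ has positions $o_v$ and $o_v+L$. The triple has its seat's home and a position below $o_v$, so it gains nothing. Its total gain in work and lock layers is thus at most $4k\eta$.

The boost layers form $6k$ pairs of corresponding copies. In each pair, the positions $o_v+L$ give $p$ at least $T+\eta$, while the home gives the triple less than $T$. The positions $o_v$ give $p$ at least as much as the triple's other positions. So the triple loses at least $6k\eta$ in the boost layers, and $p$ beats it.

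(3) *All other candidates.* After Step 3, each gets at most $T$ points per copy. Step 4 adds nothing in boost votes, because no relocated candidate moves down. By (4), it adds at most $2\eta$ per copy in work and lock layers. Step 5 adds nothing. The total is at most $14kT+4k\eta$, which is less than $14kT'$ by (5).

Hence $p$ is the unique winner.

"$\Longleftarrow$": Suppose that a control action makes $p$ the unique winner.

**Claim.** The final election contains exactly $q$ triples and every candidate that is not a triple.

**Proof of claim.** For CCAC, suppose that only $q-d$ triples are added, with $d\ge1$. In work votes, $g_1$ is above $p$. In a boost pair, $g_1$ and $p$ have the same two positions. In a lock triple, $p$ has positions $u,\ w,\ x-d$, and $g_1$ has positions $u,\ w+1-d,\ x-d$. So $g_1$ blocks $p$, a contradiction.

For CCDC, there are $\gamma=\ell+1$ guards. Let $g$ be the surviving guard of least index. We match the final positions of $p$ with those of $g$.

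- In a work vote, $g$ is above $p$.
- By (C), the position of $p$ in a boost-1 vote equals that of $g$ in the paired boost-2 vote.
- In a boost-2 vote, $p$ starts at $o_v+L+\ell$, so it ends no higher than $o_v+L$. In the paired boost-1 vote, $g$ ends no lower than $o_v+L$.
- By (C), the position of $p$ in lock-1 equals that of $g$ in lock-3.
- By (C), the first $x$ template positions of lock-2 and lock-3 hold the same set of candidates, including all seats. After replacing the seats and deleting, the last survivor of this set is $g$ in lock-2 and $p$ in lock-3. These two positions are equal.

Since $g$ does not block $p$, the remaining comparison must favor $p$ in some lock triple. That is, $p$ in lock-2 must end strictly higher than $g$ in lock-1.

Let $d_2$ be the number of deleted candidates above $p$ in lock-2, and $d_1$ the number above $g_1$ in lock-1. The two final positions are $w+\ell-d_2$ and $w+1-d_1$. Hence $d_2-d_1\ge\ell$, so $d_2=\ell$ and $d_1=0$. By (C), every non-triple above $p$ in lock-2 is also above $g_1$ in lock-1. Thus exactly $\ell$ candidates were deleted, all of them triples. This proves the claim.

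Let $S$ be the set of $q$ participating triples. The final election has $m$ candidates, so it uses $\alpha$. By (B), $p$ has its template positions.

Suppose that (3) fails for some $a$ and $j$. By (B), $\tau_{a,j}$ is at least one position higher than in the template in both copies of $v^\circ$ in work layer $a$. Its other positions are unchanged. By (A), it has at least as many points as $p$, a contradiction. So $S$ is a perfect matching. ∎

**Theorem 3.** *Consider any polynomial-time computable scoring rule.*

1. *If it is insensitive, then CCAC and CCDC are subexponential for every fixed number of votes.*
2. *If it is sensitive and (H) holds, then for some fixed number of votes neither problem is subexponential.*
3. *If it is effectively sensitive, then for some fixed number of votes both problems are NP-complete.*

*Proof.* (1) For every $n$ and $\varepsilon>0$, we have $\max_{m'\le m}\sigma_n(m')\le m^\varepsilon+O(1)$. Theorem 1 gives running time $2^{O(m^{2\varepsilon}\log m)}$.

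(2) Let $n$ and $\varepsilon$ witness sensitivity. For each of the infinitely many suitable $m$, hardwire a witnessing election into a circuit. Compose a reduction from SAT to 3DM with Theorem 2. For a constant $\rho>0$ and all large suitable $m$, this maps SAT inputs of length $N=\lfloor m^\rho\rfloor$ to control instances with at most $2m$ candidates and a fixed number of votes. If either control problem were subexponential, then for every $\delta>0$ SAT would have circuits of size $2^{N^\delta}$ for infinitely many $N$. This contradicts (H).

(3) Given $M$, choose $m$ to be a sufficiently large polynomial in $|M|$. Compute a witnessing election and apply Theorem 2. ∎

## 5 Complexity for Top-Truncated and Convex Rules

We now evaluate the criterion. For $0<c\le1$, let $\omega_c(m)$ be the number of positions $i$ with $\alpha_i-\alpha_m\ge c(\alpha_1-\alpha_m)$. Set $\omega_c(m)=0$ if the vector is constant.

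**Lemma 4.** *If the vector of length $m$ has $d$ distinct entries, then $\sigma_n(m)\le n(d-1)$. Moreover, $\sigma_n(m)\le n^2(\omega_{1/n}(m)+1)+n$.*

*Proof.* A decisive swap must cross a positive drop, which gives the first bound. For the second, we may assume that the vector is not constant, and normalize it to $\alpha_1=1$ and $\alpha_m=0$. The winner has at least one point. A candidate that reaches the winner's score by one lift must therefore be among the first $\omega_{1/n}(m)+1$ positions of some vote. There are at most $n(\omega_{1/n}(m)+1)$ such candidates, each with at most $n$ lifts. At most $n$ further decisive swaps involve the winner. ∎

Let $t=t(m)\le m$ be computable in time polynomial in $m$. The three variants of Borda studied in [11] give the *top-$t$ Borda rules*:

- round up: $\langle m-1,\dots,m-t,0,\dots,0\rangle$;
- round down: $\langle t,\dots,1,0,\dots,0\rangle$;
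- average: $\langle m-1,\dots,m-t,\frac{m-t-1}2,\dots,\frac{m-t-1}2\rangle$.

Here voters report their top $t$ among the candidates who actually run. This differs from the model of [11], where ballots are truncated before the chair acts.

**Theorem 4.** *The following hold for both CCAC and CCDC.*

1. *Under Dowdall, and under every rule with a bounded number of distinct scores, they are in P for every fixed number of votes.*
2. *Under a top-$t$ Borda rule with $t=m^{o(1)}$, they are subexponential for every fixed number of votes.*
3. *Under a top-$t$ Borda rule with $t\ge m^\varepsilon$ for some $\varepsilon>0$ and all large $m$, they are NP-complete for a fixed number of votes that does not depend on $\varepsilon$.*

*Proof.* Dowdall has $\omega_{1/n}(m)\le n$, and a top-$t$ Borda rule has at most $t+1$ distinct scores. So parts 1 and 2 follow from Lemma 4 and Theorem 1.

For part 3, extend Example 1. Take two votes beginning with $c_2>c_1>c_3>\dots>c_t$ and $c_t>\dots>c_1$. The unique winner $c_2$ leads each of $c_3,\dots,c_t$ by one point. This gives $t-2$ decisive swaps, and Theorem 2 applies with $n=2$. ∎

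A rule is *convex* if, in each of its vectors, the drops are nonincreasing from top to bottom.

**Theorem 5.** *A convex rule is sensitive if and only if there are $c,\varepsilon>0$ such that $\omega_c(m)\ge m^\varepsilon$ for infinitely many $m$. If this inequality holds for all large $m$, the rule is effectively sensitive.*

*Proof.* Necessity follows from Lemma 4. For sufficiency, let $m$ be large with $\omega_c(m)\ge m^\varepsilon$. Normalize to $\alpha_1=1$ and $\alpha_m=0$. Put $n=\lceil2/c\rceil+1$ and $t_0=\min\{\omega_c(m),\lfloor\sqrt m\rfloor\}$.

By convexity, the drops at positions $1,\dots,t_0-1$ are nonincreasing and lie in $[c/m,1]$. They split into $O(\log m)$ runs, within each of which they differ by a factor of at most $2$. A longest run gives positions $r<t\le t_0$ such that
$$\Delta/\delta=\Omega(t_0/\log m),$$
where $\Delta=\alpha_r-\alpha_t$ and $\delta$ is the largest drop between $r$ and $t$.

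Start with the $n$ cyclic shifts of one order by $0,b,\dots,(n-1)b$, where $b=\lfloor m/n\rfloor$. Convexity gives $\alpha_i\le\alpha_t(m-i)/(m-t)$ for $i\ge t$. Since $\alpha_t\ge c$ and $m$ is large, every score is at most
$$\sum_{i=0}^{n-1}\alpha_{1+ib}\le1+\tfrac n2\alpha_t<n\alpha_t .$$

For $r\le i\le t$, write $d(i)=\alpha_r-\alpha_i$. For each integer $j$ with $1\le j\le\Delta/(2n\delta)-1$, define two positions in $[r,t]$:

- $i_j$ is the first with $d(i_j)\ge2j\delta$;
- $y_j$ is the first with $d(y_j)>\Delta-(n-1)d(i_j)$.

We have $2j\delta\le d(i_j)<(2j+1)\delta$. So the thresholds defining the $y_j$ lie in $[0,\Delta-2\delta]$ and are more than $\delta$ apart. Hence the $i_j$ are distinct and exceed $r$, and the $y_j$ are distinct with $r<y_j<t$.

Choose distinct candidates $p,a_1,a_2,\dots$ that are in the top $t$ of no vote. We need at most $t$ of them, and at least $m-nt\ge t$ are available. Relocate $p$ to position $t$ in the first vote and to position $r$ in the others. Relocate $a_j$ to position $y_j$ in the first vote and to position $i_j$ in the others.

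Now $p$ has $n\alpha_r-\Delta\ge n\alpha_t$ points, and no unchosen candidate has moved up. Each $a_j$ has fewer points than $p$, but reaches the score of $p$ after one lift in the first vote. So $p$ is the unique winner, and there are $\Omega(t_0/\log m)=m^{\Omega(1)}$ decisive swaps. The construction takes polynomial time. ∎

## 6 Conclusion

Under (H), one quantity determines which scoring rules admit subexponential candidate control for every fixed number of votes: the number of adjacent swaps that can unseat a winner. The border is the same for adding and for deleting candidates. For convex rules, hardness arises exactly when polynomially many positions earn a constant fraction of the normalized top score, for infinitely many $m$.

Several questions remain. We have not determined which insensitive rules admit polynomial rather than merely subexponential algorithms. Our guards rely on ties defeating $p$, so the co-winner model needs a different argument. Finally, our reduction uses a large budget. It would be interesting to know which sensitive rules are W[1]-hard with respect to $\ell$ when the number of votes is fixed.
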